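# Koopman Operator near a Generic Bifurcation: A Sharp Spectral Lower Bound for Invariant Reproducing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear–radial kernel of Tang and Ye was designed so that the Koopman spectrum leaves the unit disk when an equilibrium loses stability. We ask how far a better kernel could take this idea. Consider a generic one-parameter family of maps on a compact subset of $\mathbb R^d$, $d\ge2$, whose common equilibrium at the origin loses stability with an invertible Jacobian $F_0$. Take *any* Mercer kernel whose diagonal is positive in a punctured neighborhood of the origin and whose reproducing kernel Hilbert space (RKHS) is invariant under the family. We prove that either the Koopman spectral radius is at least $1$ for every parameter, or its lower limit at the bifurcation is at least $|\det F_0|^{-1/2}$. Hence, if $F_0$ has a contracting direction, every such kernel fails to certify a whole interval of stable parameters. For smooth non-degenerate supercritical families, the linear–radial kernel attains the constant. The failure extends to uniformly convex Banach spaces. In contrast, every *countable* set of systems admits one kernel that decides exponential stability exactly.

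## 1. Introduction

The Koopman operator $A:g\mapsto g\circ f$ turns a nonlinear map $f$ into a linear operator, and its spectrum depends on the space of observables $g$. An RKHS is a convenient choice for learning from data. For stability analysis, the kernel has to be chosen before one knows whether the system is stable. A modest goal is to treat one known family $f_\mu$ with an unknown scalar parameter: find a kernel such that the spectral radius $r(A_\mu)$ is below $1$ exactly when the equilibrium is stable. We show that this goal is generically out of reach when a contracting direction is present, and we determine by how much it is missed.

**Function spaces and the Koopman spectrum.** Mezić (2020) relates the spectrum to stability on spaces built from a linearizing conjugacy of the given system. Sobolev RKHSs need no such knowledge and are invariant under smooth non-degenerate maps (Köhne et al., 2025), but their spectral radius is never below $1$. Tang and Ye (2025) therefore multiplied a Sobolev kernel by the linear kernel. They proposed the resulting spectrum as a stability certificate and a bifurcation detector, and later used it to estimate Lyapunov functions (Tang and Ye, 2026).

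Tang (2026) corrected the spectral statement and extended the construction from $W^{s,2}$ to $W^{s,p}$. For stable flows, he bounds the essential spectral radius by $r(F)^{s+1}|\det F|^{-1/p}$, where $F$ is the Jacobian of the time-step map at the equilibrium. This restores the spectrum–stability relation under a restriction on the anisotropy of $F$. It leaves open whether the determinant factor is a defect of Sobolev spaces that another kernel could remove.

**Obstructions valid for many spaces.** Invariance can restrict the dynamics severely. On the Gaussian RKHS of $\mathbb R^d$ it forces $f$ to be affine (Gonzalez et al., 2021). On spaces of $C^\infty$ functions with sufficiently rich jets, it excludes expanding directions at periodic points (Ishikawa, 2021). Colbrook et al. (2026) give general criteria for invariance and compactness. Lower bounds on spectral radii over classes of Banach spaces are known for transfer operators of expanding interval maps, where they come from discontinuities (Butterley et al., 2022; Butterley and Smania, 2025). These results do not address a kernel of arbitrary regularity tailored to a smooth family.

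**Contributions of this work.** First, we show that invariance under one generic curve of maps forces the determinant factor. If the curve has a linearly unstable member, and the kernel diagonal has an isolated zero of Hölder order at the origin, then
$$r(A_f)\ge r(F)^{\nu}|\det F|^{-1/2}.$$
A single finite exponent $\nu$ serves for all systems that preserve the space (Theorem 7). No differentiability, symmetry or universality of the kernel is assumed.

Second, we deduce the bound $|\det F_0|^{-1/2}$ at a supercritical bifurcation (Theorem 8). For smooth non-degenerate families it is attained by the kernel of Tang and Ye, which is therefore optimal in this respect. Among generic bifurcations of that kind in dimension $d\ge2$, only the planar one with complex eigenvalues can be detected by the spectral radius (Corollary 9). The lower bounds hold in every uniformly convex space, with $1/2$ replaced by a positive exponent.

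Third, we construct an exact kernel for any countable set of systems (Theorem 10). Thus no argument involving only countably many fixed systems could prove the lower bound. Ours switches among the members of the family so as to embed large Fourier matrices in the dynamics near the equilibrium. The proofs are collected in Appendix A.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^d$ be compact, with $0$ in its interior. We take $d\ge2$, except in Lemma 3. A *system* is a continuous map $f:\mathbb X\to\mathbb X$ that fixes $0$, is $C^2$ near $0$, and has an invertible Jacobian $F=\mathrm Df(0)$. We write $r(\cdot)$ for the spectral radius and set
$$b_f(n)=\sup_{x\ne0}\frac{|f^n(x)|}{|x|},\qquad \bar r(f)=\lim_{n\to\infty}b_f(n)^{1/n}\ \ge\ r(F).$$
The limit exists because $b_f$ is submultiplicative. We call $f$ *stable* if $\bar r(f)<1$, that is, if the origin is exponentially stable on all of $\mathbb X$. In that case $\bar r(f)=r(F)$, since high iterates map $\mathbb X$ into arbitrarily small balls.

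### 2.1 Spaces of observables

Throughout, $\mathcal G$ is a reflexive Banach space continuously embedded in $C(\mathbb X)$. The main example is the RKHS of a Mercer kernel $\kappa$, meaning a continuous positive semidefinite one. Real spaces are complexified.

Let $\mathcal S$ be the set of systems $f$ for which $A_fg=g\circ f$ maps $\mathcal G$ into itself. It is closed under composition, and each $A_f$ is bounded by the closed graph theorem. Let $\delta_x$ denote evaluation at $x$, so that $\|\delta_x\|^2=\kappa(x,x)$ in an RKHS. We will use the condition
$$0<\|\delta_x\|\le C|x|^\alpha\quad\text{for all small }x\ne0,\text{ with some }C,\alpha>0. \tag{E}$$
The left inequality says that the observables distinguish nearby states from the equilibrium. The right one holds as soon as the space certifies a single system.

**Lemma 1.** *If $r(A_f)<1$ for some $f\in\mathcal S$, then $\|\delta_x\|\le C|x|^\alpha$ near $0$ for some $C,\alpha>0$.*

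Apart from reflexivity, the geometry of $\mathcal G$ enters through one inequality. We say that $\mathcal G$ has *Fourier index* $p\in[2,\infty)$ if there is $K$ such that, for all $N$ and all $g_0,\dots,g_{N-1}\in\mathcal G$,
$$\sum_{a=0}^{N-1}\|\hat g_a\|^p\le\frac{K^p}{N}\sum_{b=0}^{N-1}\|g_b\|^p,\qquad\text{where }\ \hat g_a=\frac1N\sum_{b=0}^{N-1}e^{2\pi iab/N}g_b. \tag{1}$$

**Lemma 2.** *Hilbert spaces have Fourier index $2$. Quotients of closed subspaces of $L^p$, $2\le p<\infty$, have Fourier index $p$. Every uniformly convex space has some finite Fourier index.*

The last assertion is a form of a theorem of Bourgain (1982, 1988). All of these spaces are reflexive.

### 2.2 Linear–Sobolev spaces

Suppose that $\mathbb X$ is the closure of a Lipschitz domain. For $2\le p<\infty$ and an integer $s>d/p$, let
$$\mathcal G^{s,p}=\{x\mapsto x\cdot h(x):\ h\in W^{s,p}(\mathbb X)^d\},$$
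with the quotient norm. For $p=2$ this is the RKHS of the linear–radial kernel, up to equivalence of norms. A system on such a domain is *regular* if it is smooth on a neighborhood of $\mathbb X$ and $\det\mathrm Df\ne0$ on $\mathbb X$.

The next lemma is a discrete-time version of estimates in Tang (2026). We use it only to show sharpness, and include a proof for completeness.

**Lemma 3.** *Let $d\ge1$ and let $f$ be regular. Then $A_f$ is bounded on $\mathcal G^{s,p}$ and $r(A_f)\ge r(F)$. If $f$ is stable, then*
$$r(A_f)\le\max\{r(F),\ r(F)^{s+1}|\det F|^{-1/p}\}.$$

## 3. Koopman Operator on an Arbitrary Invariant Space

### 3.1 Accessible families

A *family* consists of systems $f_\mu$ indexed by an open interval $\mathbb I$, such that $f_\mu(x)$ is continuous in $\mu$ and $F_\mu=\mathrm Df_\mu(0)$ is $C^1$ in $\mu$. Write $A_\mu=A_{f_\mu}$ and $E_\mu=\dot F_\mu F_\mu^{-1}$.

The family is *accessible* if no proper linear subspace of $\mathbb R^{d\times d}$ contains the identity and all $E_\mu$ and is invariant under all conjugations $Z\mapsto F_\mu ZF_\mu^{-1}$. This is a rank condition of the kind used in discrete-time control (Jakubczyk and Sontag, 1990). It follows from an open dense condition at one parameter value.

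**Lemma 4.** *Let $0\in\mathbb I$ and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F_0$. Suppose that (i) the ratios $\lambda_i/\lambda_j$, $i\ne j$, are pairwise distinct, and (ii) $\dot F_0$ has no zero off-diagonal entry in a complex eigenbasis of $F_0$. Then the family is accessible on every open subinterval containing $0$.*

We call such a family *generic*. In the plane, (i) says that $\lambda_1\ne\pm\lambda_2$, and (ii) says that both eigendirections move with $\mu$ to first order.

A set $\mathcal O$ of invertible matrices is *realized* if there is $M$ with the following property. For each $W\in\mathcal O$, some $\varphi\in\mathcal S$ has $\|A_\varphi\|\le M$ and $\mathrm D\varphi(0)=tW$ with $M^{-1}\le t\le M$.

**Lemma 5.** *Let the family be accessible. Suppose that either (a) $f_\mu\in\mathcal S$ for all $\mu$, or (b) $F_\mu$ is real-analytic in $\mu$ and $f_\mu\in\mathcal S$ for a set of $\mu$ of positive measure. Then some open realized set contains a matrix with eigenvalues $1=w_1>w_2>\dots>w_d>0$.*

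### 3.2 Lower bound on the spectral radius

Put $q=d-1$ and split $\mathbb R^d=\mathbb R\times\mathbb R^q$. For $y,\xi\in\mathbb R^q$ and $\Lambda\in\mathbb R^{q\times q}$, define
$$L(y)=\begin{pmatrix}1&0\\y&I\end{pmatrix},\quad U(\xi)=\begin{pmatrix}1&\xi^\top\\0&I\end{pmatrix},\quad B(y,\Lambda,\xi)=L(y)\operatorname{diag}(1,\Lambda)\,U(\xi).$$
The following estimate is the main step.

**Lemma 6.** *Let $\mathcal G$ satisfy (E) and (1). There is $c>0$, depending only on $d$ and $K$, with the following property. Let $0<\epsilon\le1/4$, and let $\Lambda$ be invertible with $\|\Lambda\|\le1/4$. Suppose that, for all $|y|,|\xi|\le\epsilon$, systems $\phi_y,\psi_\xi\in\mathcal S$ and numbers $t_y,t'_\xi>0$ satisfy*
$$\|A_{\phi_y}\|\le M_1,\quad \|A_{\psi_\xi}\|\le M_2,\quad \mathrm D(\phi_y\circ\psi_\xi)(0)=t_yt'_\xi\,B(y,\Lambda,\xi),\quad t_yt'_\xi\ge4.$$
*Then $M_1M_2\ge c\,|\det\Lambda|^{-1/p}$.*

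To see the mechanism, compose many blocks $\phi_{y_j}\circ\psi_{\xi_j}$, starting very near the origin. The logarithm of the first coordinate picks up the bilinear terms $\xi_j\cdot y_{j-1}$. An observable that oscillates in this logarithm turns them into Fourier matrices of size about $1/|\det\Lambda|$. By (1), such matrices cannot factor through $\mathcal G$ with small norms. We need not assume that oscillating observables exist, because (E) forces arbitrarily high frequencies along an unstable curve.

**Theorem 7.** *Let $\mathcal G$ satisfy (E) and have Fourier index $p$. Suppose that the hypotheses of Lemma 5 hold for some family, and that some system in $\mathcal S$ has $r(F)>1$. Then there is $\nu\in[d/p,\infty)$ such that*
$$r(A_f)\ \ge\ r(F)^\nu\,|\det F|^{-1/p}\qquad\text{for every }f\in\mathcal S. \tag{2}$$

The right side of (2) is the second term in Lemma 3, with $\nu$ in place of $s+1$. The design of the space can change the exponent, but the determinant factor remains.

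## 4. Koopman Spectrum and Detection of Bifurcations

### 4.1 Spectrum before the bifurcation

A family with $0\in\mathbb I$ is *supercritical* if $f_\mu$ is stable for $\mu<0$ and $r(F_\mu)>1$ for $\mu>0$. Then $r(F_0)=1$. Hence $|\det F_0|<1$ exactly when $F_0$ has an eigenvalue in the open unit disk.

**Theorem 8.** *Consider an accessible supercritical family. Let $\mathcal G$ have Fourier index $p$, be invariant under every $f_\mu$, and satisfy $\delta_x\ne0$ for all small $x\ne0$. Then either $r(A_\mu)\ge1$ for all $\mu$, or*
$$\liminf_{\mu\to0}r(A_\mu)\ \ge\ |\det F_0|^{-1/p}. \tag{3}$$
*In particular, if $|\det F_0|<1$, then $r(A_\mu)\ge1$ on an interval $(-\mu_*,0)$ of stable parameters. The constant is sharp: if the systems are regular, then on every $\mathcal G^{s,p}$,*
$$\lim_{\mu\uparrow0}r(A_\mu)=|\det F_0|^{-1/p}.$$

For a Mercer kernel one takes $p=2$. By Lemma 2, the interval $(-\mu_*,0)$ also exists in every uniformly convex space that meets the other hypotheses.

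The excess spectrum cannot be removed by discarding finitely many modes. Since $\|A_\mu g\|_\infty\le\|g\|_\infty$, no eigenvalue has modulus above $1$. A spectral radius above $1$ is therefore also the essential spectral radius.

We say that a Mercer kernel *detects* the bifurcation if $\kappa(x,x)>0$ for small $x\ne0$ and, on some interval around $\mu=0$, its RKHS is invariant and $r(A_\mu)<1$ holds exactly for $\mu<0$.

**Corollary 9.** *Consider a generic supercritical family of regular systems. Suppose that the eigenvalues of $F_0$ on the unit circle are one real eigenvalue or one non-real conjugate pair. A Mercer kernel detecting the bifurcation exists if and only if $d=2$ and the eigenvalues are non-real. In that case the linear–radial kernel detects it.*

The Van der Pol experiment of Tang and Ye (2025) is planar with non-real eigenvalues, which is the configuration where the obstruction is absent.

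### 4.2 Spectrum for countably many systems

The continuum of parameters in Theorem 8 is essential.

**Theorem 10.** *Let $f_1,f_2,\dots$ be any systems. Let $\kappa_0$ be a Mercer kernel with $\kappa_0(x,x)=|x|^2$, such as a normalized linear–radial kernel. There is a Mercer kernel $\kappa$ with $|x|^2\le\kappa(x,x)\le3|x|^2$ whose RKHS contains that of $\kappa_0$, is invariant under every $f_i$, and satisfies*
$$r(A_{f_i})=\bar r(f_i)\quad\text{for all }i.$$
*Thus $r(A_{f_i})<1$ if and only if $f_i$ is stable, and then $r(A_{f_i})=r(\mathrm Df_i(0))$.*

For example, one kernel gives the right answer at all rational parameters of a family. Suppose that the family is accessible and supercritical, with $F_\mu$ analytic and $|\det F_0|<1$. This kernel then violates (2) as $\mu\uparrow0$ through the rationals. By case (b) of Lemma 5 and Theorem 7, its RKHS fails to be invariant for almost every $\mu$.

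## 5. Example

On $\mathbb X=[-1,1]^2$, consider the two-neuron network
$$f_\mu(x)=\tanh(F_\mu x),\qquad F_\mu=\begin{pmatrix}1+\mu&c\mu\\c\mu&1/4\end{pmatrix},\qquad |\mu|<0.1,$$
where $\tanh$ acts componentwise and $|c|\le1$ is fixed. The systems are regular. The matrix $F_\mu$ is positive definite and $\det(I-F_\mu)=-\mu(3/4+c^2\mu)$. Hence $\|F_\mu\|<1$ for $\mu<0$ and $r(F_\mu)>1$ for $\mu>0$. For $\mu<0$ the map is even a Euclidean contraction, so the family is supercritical.

If $c\ne0$, the family is generic. Take any invariant Mercer kernel that has a positive diagonal off the origin and certifies at least one member. Theorem 8 gives
$$\liminf_{\mu\uparrow0}r(A_\mu)\ge2,$$
and the linear–radial kernel has limit exactly $2$.

If $c=0$, the coordinates decouple. Let $\kappa_1$ be the kernel of $\mathcal G^{1,2}$ on $[-1,1]$, and take $\kappa(x,x')=\kappa_1(x_1,x_1')+\kappa_1(x_2,x_2')$. Then $A_\mu$ is a direct sum of two Koopman operators of scalar systems. Lemma 3 gives $r(A_\mu)=1+\mu$ for $\mu<0$ and $r(A_\mu)\ge1$ for $\mu\ge0$. So accessibility cannot be dropped, and an arbitrarily weak coupling turns a detectable bifurcation into an undetectable one.

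## 6. Discussion of Implications for Stability Certificates

The certificate of Tang and Ye (2025) aims to verify $\|A\|<1$ from data. On the interval given by Theorem 8 this inequality is false, so a larger sample or a better estimator cannot help. Likewise, the operator Lyapunov inequality $P-APA^*\succeq I$ has no bounded solution $P\succeq0$ there, since a solution would imply $r(A)<1$.

The interval depends on the kernel, and Lemma 3 shows that raising $s$ shortens it. Inequality (2) puts a price on any way of doing so. Take a generic supercritical family with $|\det F_0|<1$, and fix $\mu_+>0$. The eigenvalues of $F_0$ are simple, so $\log r(F_\mu)=O(|\mu|)$. If a kernel as in Theorem 8 certifies a small $\mu<0$, then (2) forces $\nu\ge c_1/|\mu|$. Applying (2) at $\mu_+$ gives
$$\|A_{\mu_+}\|\ \ge\ r(F_{\mu_+})^{\nu-d/2}\ \ge\ e^{c_2/|\mu|},$$
where $c_1,c_2>0$ depend only on the family and on $\mu_+$.

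These results concern the exact operator on a space that does not vary with $\mu$. They do not rule out tests based on selected eigenvalues, on individual observables, or on finite-rank models analyzed by other means. They also need some assumption on the geometry of the space. On the continuous functions with finite norm $\sup_{x\ne0}|g(x)|/|x|$, one has $\|A_f^n\|=b_f(n)$, so the spectral radius decides stability for every system.

## 7. Conclusion

Near a generic supercritical bifurcation with a contracting direction, an invariant Mercer kernel whose diagonal is positive off the origin cannot keep the Koopman spectrum inside the unit disk up to the critical parameter. If the kernel certifies any member, the lower limit of the spectral radius is at least $|\det F_0|^{-1/2}$. For regular systems the linear–radial kernel already achieves this value. Exact spectral tests remain possible for countable sets of systems and in weighted supremum norms. We have not classified the families that fail to be accessible, such as those whose Jacobians share an invariant subspace.

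## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

On a small ball $|x|\le\eta$, the map $f$ has a local inverse with $|f^{-1}(x)|\le R|x|$ for some $R>1$. Each $x$ with $|x|\le\eta R^{-n}$ therefore equals $f^n(z)$ for some $z\in\mathbb X$. For $r(A_f)<\vartheta<1$, this gives
$$\|\delta_x\|\le\|A_f^n\|\sup_{z}\|\delta_z\|\le C\vartheta^n.$$
Taking the largest admissible $n$ proves the claim with $\alpha=\log(1/\vartheta)/\log R$. ∎

### A.2 Proof of Lemma 2

In a Hilbert space, (1) is Parseval's identity. For scalars and $p\ge2$,
$$\sum_a|\hat g_a|^p\le\Big(\sum_a|\hat g_a|^2\Big)^{p/2}=\Big(\frac1N\sum_b|g_b|^2\Big)^{p/2}\le\frac1N\sum_b|g_b|^p.$$
Integration gives (1) in $L^p$. The inequality passes to subspaces, and to quotients by lifting the $g_b$.

A uniformly convex space and its complexification have nontrivial Rademacher type. For such spaces, Bourgain's theorem provides $p\in[2,\infty)$ and $C$ with
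$$\Big(\sum_{a\in\mathbb Z}\Big\|\int_0^1e^{2\pi iat}\Phi(t)\,\mathrm dt\Big\|^p\Big)^{1/p}\le C\|\Phi\|_{L^2([0,1];\mathcal G)}.$$
Take $\Phi=g_b$ on $[b/N,(b+1)/N)$. The integral equals $\hat g_a\int_0^1e^{2\pi iat/N}\mathrm dt$, and the scalar factor has modulus at least $2/\pi$ for $|a|\le N/2$. Since $\|\Phi\|_{L^2}\le\|\Phi\|_{L^p}$, inequality (1) follows. ∎

### A.3 Proof of Lemma 3

Suppose first that $f$ is stable, and let $r(F)<\varrho<1$. In a suitable norm, $\|\mathrm Df\|\le\varrho$ on a small ball around $0$ on which $f$ is injective. A fixed iterate maps $\mathbb X$ into this ball, so $f^n$ and $\mathrm Df^n$ are $O(\varrho^n)$. For $j\ge2$, the chain rule and induction on $j$ give
$$\mathrm D^jf^{n+1}=(\mathrm Df\circ f^n)\,\mathrm D^jf^n+O(\varrho^{2n}).$$
Hence $\|f^n\|_{C^{s+1}}\le C\varrho^n$.

Exponential convergence of the orbits gives $|\det\mathrm Df^n|\ge c|\det F|^n$. The number of preimages of a point under $f^n$ is bounded independently of $n$, because $f$ is locally injective on the compact set $\mathbb X$ and injective on the ball.

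Let $h$ be smooth, and let $\partial^jh$ be a derivative of order $1\le j\le s$. Since $s>d/p$, the space $W^{s-j,p}$ embeds in $L^{ps/j}$ (Adams and Fournier, 2003). A change of variables yields
$$\|(\partial^jh)\circ f^n\|_{L^p}\le C\|(\partial^jh)\circ f^n\|_{L^{ps/j}}\le C|\det F|^{-nj/(ps)}\|h\|_{W^{s,p}}.$$
In the chain rule for $h\circ f^n$, this term is multiplied by $j$ derivatives of $f^n$, whose product is $O(\varrho^{nj})$. The term of order zero is bounded by $C\|h\|_\infty$. By density, for all $h\in W^{s,p}$,
$$\|h\circ f^n\|_{W^{s,p}}\le C\max\{1,\varrho^s|\det F|^{-1/p}\}^n\|h\|_{W^{s,p}}.$$

Let $\chi$ be a smooth cutoff equal to $1$ near $0$ and supported in a small ball. Then $f^n(x)=Z_n(x)x$, where
$$Z_n(x)=\chi(x)\int_0^1\mathrm Df^n(tx)\,\mathrm dt+(1-\chi(x))\frac{f^n(x)x^\top}{|x|^2},\qquad \|Z_n\|_{C^s}\le C\varrho^n.$$
For vector-valued $h$ we have $A_f^n(x\cdot h)=x\cdot Z_n^\top(h\circ f^n)$. The upper bound follows on letting $\varrho\downarrow r(F)$.

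The same computation with $n=1$ shows boundedness for every regular $f$. Finally, $\|\delta_x\|\asymp|x|$ on $\mathcal G^{s,p}$, so $\|A_f^n\|\ge c\,b_f(n)$ and $r(A_f)\ge r(F)$. ∎

### A.4 Proof of Lemma 4

Let $V$ be the complexification of a subspace as in the definition of accessibility. It is invariant under conjugation by $F_\mu F_0^{-1}$. Differentiating at $\mu=0$ shows that it is invariant under $Z\mapsto[E_0,Z]$.

By (i), the eigenvalues of $F_0$ are distinct. In an eigenbasis, each matrix unit $\mathsf e_{ij}$ with $i\ne j$ spans an eigenspace of conjugation by $F_0$. By (ii), $E_0$ has a nonzero component in each of these eigenspaces, so $\mathsf e_{ij}\in V$. The diagonal part of $[E_0,\mathsf e_{ij}]$ is $(E_0)_{ji}(\mathsf e_{jj}-\mathsf e_{ii})$. Hence $V$ contains all traceless matrices, and it also contains $I$. ∎

### A.5 Proof of Lemma 5

For $\mathbf a=(\mu_1,\dots,\mu_n)$, put $F_{\mathbf a}=F_{\mu_1}\cdots F_{\mu_n}$. For $t>0$, the derivative of $(t,\mathbf a)\mapsto tF_{\mathbf a}$ has range $V(\mathbf a)F_{\mathbf a}$. Here $V(\mathbf a)$ is spanned by $I$ and the conjugates of $E_{\mu_j}$ by $F_{\mu_1}\cdots F_{\mu_{j-1}}$. For concatenated tuples,
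$$V(\mathbf{ab})=V(\mathbf a)+F_{\mathbf a}V(\mathbf b)F_{\mathbf a}^{-1}.$$
Choose $\mathbf a$, of any length $n$, with $\dim V(\mathbf a)$ maximal. Then $F_{\mathbf a}V(\mathbf b)F_{\mathbf a}^{-1}\subset V(\mathbf a)$ for every $\mathbf b$. By accessibility, the spaces $V(\mathbf b)$ together span all matrices. So the map is a submersion for $\mathbf a$ in a nonempty open set $\Omega\subset\mathbb I^n$.

The set $\mathbb I_M=\{\mu:f_\mu\in\mathcal S,\ \|A_\mu\|\le M\}$ is closed in $\mathbb I$. Indeed, if $\mu_j\in\mathbb I_M$ and $\mu_j\to\mu$, then $A_{\mu_j}g$ has a weakly convergent subsequence. Point evaluations identify its limit as $g\circ f_\mu$.

In case (a), Baire's theorem shows that some $\Omega\cap\mathbb I_M^n$ has nonempty interior. The image of this interior, with $1<t<2$, is open and realized.

In case (b), analyticity lets us take $\Omega$ of full measure. Some $\mathbb I_M$ contains a compact set $\mathbb K$ of positive measure. The image of $[1,2]\times\mathbb K^n$ is compact and realized. It has positive measure, since preimages of null sets under submersions are null. By the Steinhaus–Weil theorem (Hewitt and Ross, 1963), a product of two compact sets of positive Haar measure in a locally compact group has nonempty interior. Products of realized sets are realized, so we again obtain an open realized set $\mathcal O$.

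The set $\mathcal O$ contains a matrix whose eigenvalues are distinct and have arguments in $\pi\mathbb Q$. Some $j$th power of it is diagonalizable with positive eigenvalues, and lies in the open realized set $\mathcal O^j$. Perturb this power to separate its eigenvalues, and multiply the set by a positive constant. ∎

### A.6 Proof of Lemma 6

Step 1 is Poincaré's parametrization of an unstable curve. Step 3 uses the tensor algebra of Varopoulos (1967). The use of orthogonal matrices with entries of equal modulus as extremal bilinear forms is classical (Littlewood, 1930).

**Step 1: an unstable curve.** Let $h=\phi_0\circ\psi_0$. Then $\mathrm Dh(0)=\lambda D$ with $\lambda\ge4$ and $D=\operatorname{diag}(1,\Lambda)$. Put $\gamma_m(x)=h^m(\lambda^{-m}x)$. We claim that there is a continuous curve $\gamma:\mathbb R\to\mathbb X$ with $\gamma(t)=te_1+O(t^2)$ such that
$$\gamma_m(x)\to\gamma(x_1)\quad\text{uniformly on bounded subsets of }\mathbb R^d. \tag{4}$$

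Near $0$ we have $\|\mathrm Dh(x)\|\le\lambda(1+C|x|)$ and $|h(x)-\lambda Dx|\le C|x|^2$. Take $\eta$ so small that these bounds hold for $|x|\le2\eta$ and $\prod_{j\ge1}(1+2C\eta\lambda^{-j})\le2$. For $|x|\le\eta$ and $j\le m$, induction gives $|h^j(\lambda^{-m}x)|\le2\lambda^{j-m}|x|$. It follows that $\gamma_m$ is $2$-Lipschitz on this ball. Summing the quadratic errors gives $\gamma_m(x)=D^mx+O(|x|^2)$, uniformly in $m$.

For $x=(x_1,x')$ with $|x|\le\eta/2$, for large $m$ and for all $j\ge0$,
$$\gamma_{m+j}(x)=\gamma_m\big(\lambda^m\gamma_j(\lambda^{-m}x)\big)=\gamma_m(x_1e_1)+O\big(4^{-j}|x'|+\lambda^{-m}\big).$$
Taking $x'=0$ shows that $\gamma_m(x_1e_1)$ is uniformly Cauchy. Letting both $m$ and $j$ grow then proves (4) on this ball. The identity $\gamma_{m+j}(x)=h^j(\gamma_m(\lambda^{-j}x))$, with $j$ fixed, extends (4) to any bounded set.

**Step 2: a high frequency.** By (E), there is $g\in\mathcal G$ such that $G(u)=g(\gamma(e^u))$ is not identically zero. The function $G$ is bounded and continuous, and $G(u)=O(e^{\alpha u})$ as $u\to-\infty$.

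For $\omega\in C_c^\infty(\mathbb R)$, write $\check\omega(u)=\int\omega(\tau)e^{i\tau u}\mathrm d\tau$. The support of the distribution $\omega\mapsto\int G\check\omega$ is unbounded above. Otherwise $G_1(u)=G(u)\sin(u)/u$ would be a nonzero $L^2$ function whose Fourier transform vanishes on a half-line. By Paley and Wiener (1934, Theorem XII), such a function satisfies
$$\int\frac{\big|\log|G_1(u)|\big|}{1+u^2}\,\mathrm du<\infty,$$
which contradicts the exponential decay.

Let $s_1,\dots,s_q$ be the singular values of $\Lambda$. Let $o_1,\dots,o_q$ be orthonormal left singular vectors, so that $|\Lambda^\top o_l|=s_l$. Put $N_l=\lceil1/s_l\rceil$ and $N=\prod_lN_l\ge|\det\Lambda|^{-1}$. Fix $\tau_0>0$ in the support above, so large that
$$\zeta:=\frac{2\pi q}{\epsilon\tau_0}\sum_lN_l\ \le\ \min\{\epsilon,\tau_0^{-1/2}\}.$$
From now on $y$ and $\xi$ range over the two $N$-point grids
$$y=\frac\epsilon q\sum_l\frac{a_l}{N_l}o_l,\qquad \xi=\frac{2\pi q}{\epsilon\tau_0}\sum_lb_lo_l,\qquad a_l,b_l\in\{0,\dots,N_l-1\},$$
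and $\mathbb E$ denotes a uniform average.

We have $\tau_0\,\xi\cdot y=2\pi\sum_la_lb_l/N_l$. Apply (1) in each of the $q$ indices, and then Hölder's inequality. For any $g_\xi\in\mathcal G$, this gives
$$\mathbb E_y\big\|\mathbb E_\xi\,e^{i\tau\xi\cdot y}g_\xi\big\|\le(K^q+1)N^{-1/p}\max_\xi\|g_\xi\| \tag{5}$$
at $\tau=\tau_0$, even with the constant $K^q$. So (5) holds on a neighborhood of $\tau_0$ in $(0,2\tau_0)$ on which each exponential changes by at most $N^{-1/p}$. Fix $\omega$ supported in this neighborhood with $\int G\check\omega=1$.

**Step 3: an upper bound for oscillatory averages.** For a word $w=(\xi_1,y_1,\dots,\xi_k,y_k)$ of grid points, let
$$f_w=\phi_{y_k}\circ\psi_{\xi_k}\circ\dots\circ\phi_{y_1}\circ\psi_{\xi_1}.$$
Then $\mathrm Df_w(0)e_1=e^{\ell(w)}(1,\theta_k)$, where $\theta_0=0$ and
$$z_j=\xi_j\cdot\theta_{j-1},\qquad \theta_j=y_j+\frac{\Lambda\theta_{j-1}}{1+z_j},\qquad \ell(w)=\sum_{j=1}^k\log\big(t_{y_j}t'_{\xi_j}(1+z_j)\big).$$
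Define $S_k(\tau)=\mathbb E_w\,e^{i\tau\ell(w)}A_{f_w}$. We claim that, for $\tau\in\operatorname{supp}\omega$,
$$\|S_k(\tau)\|\le\big(e^{54q^2}M_1M_2\big)^k\big((K^q+1)N^{-1/p}\big)^{k-1}. \tag{6}$$

Call a function of $w$ *elementary* if it is a product of functions of the $2k$ individual letters, each of modulus at most $1$. For a function $\Phi$ of $w$ with values in $\mathbb C$ or $\mathbb C^q$, let $\|\Phi\|_\otimes$ be the infimum of $\sum_l|c_l|$ over finite representations $\Phi=\sum_lc_l\Pi_l$. Here the $\Pi_l$ are elementary and the $c_l$ are constant scalars or vectors. This norm dominates the supremum norm. It is submultiplicative for products and dot products, and $\|\Lambda\Phi\|_\otimes\le\|\Lambda\|\|\Phi\|_\otimes$.

Since $s_lb_l\le1$, the formulas for the grids give
$$\|y_j\|_\otimes\le\epsilon,\qquad\|\xi_j\|_\otimes\le\zeta,\qquad\|\Lambda^\top\xi_j\|_\otimes\le\frac{2\pi q^2}{\epsilon\tau_0}.$$
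If $\|\theta_{j-1}\|_\otimes\le2\epsilon$, then $\|z_j\|_\otimes\le2\epsilon\zeta\le1/8$, and the geometric series gives $\|(1+z_j)^{-1}\|_\otimes\le2$. Hence $\|\theta_j\|_\otimes\le\epsilon+\frac14\cdot2\epsilon\cdot2=2\epsilon$. By induction, these bounds hold for all $j$.

Since $z_1=0$, we can write
$$\ell(w)=\sum_{j=1}^k\log(t_{y_j}t'_{\xi_j})+\sum_{j=2}^k\xi_j\cdot y_{j-1}+R(w),$$
where
$$R=\sum_{j=2}^k\Big[\log(1+z_j)-z_j+\frac{(\Lambda^\top\xi_j)\cdot\theta_{j-2}}{1+z_{j-1}}\Big].$$
The power series of the logarithm gives $\|R\|_\otimes\le k(\zeta^2+8\pi q^2/\tau_0)\le27q^2k/\tau_0$. Therefore $\|e^{i\tau R}\|_\otimes\le e^{54q^2k}$.

The first sum in $\ell$ contributes an elementary factor to $e^{i\tau\ell}$. It remains to bound, for an elementary $\Pi$, the operator
$$\mathbb E_w\Big[\Pi(w)\prod_{j=2}^ke^{i\tau\xi_j\cdot y_{j-1}}\;A_{\psi_{\xi_1}}A_{\phi_{y_1}}\cdots A_{\psi_{\xi_k}}A_{\phi_{y_k}}\Big].$$
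Absorb the factors of $\Pi$ into the operators. This produces operators $P_j(\xi_j)$ of norm at most $M_2$ and $Q_j(y_j)$ of norm at most $M_1$. The letters are independent, so the average is the ordered product
$$\big(\mathbb E_\xi P_1(\xi)\big)\prod_{j=2}^k\Big(\mathbb E_y\,Q_{j-1}(y)\,\mathbb E_\xi\,e^{i\tau\xi\cdot y}P_j(\xi)\Big)\big(\mathbb E_yQ_k(y)\big).$$
By (5), each middle factor has norm at most $M_1M_2(K^q+1)N^{-1/p}$. This proves (6).

**Step 4: nonlinear errors are uniform in the word.** Use the coordinates $x=e^u(1,\theta)$ with $|\theta|\le1$. For $u$ below a fixed constant, each of the finitely many blocks $\phi_y\circ\psi_\xi$ acts by
$$(u,\theta)\mapsto\Big(u+\log\big(t_yt'_\xi(1+\xi\cdot\theta)\big),\ \ y+\frac{\Lambda\theta}{1+\xi\cdot\theta}\Big)+O(e^u).$$
The principal part increases $u$ by at least $\log3>1$. The $\theta$-derivatives of its two components have norms at most $1/3$ and $4/9$. It is therefore $1$-Lipschitz for the norm $|u|+|\theta|$.

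The orbit of $(u,0)$ under the principal parts is $(u_j,\theta_j)$, with $|\theta_j|\le1/2$ and $u_j\le u+\ell(w)-(k-j)$. Let $\Delta_j$ be its distance from the true orbit. As long as $\Delta_j\le1/2$, we have $\Delta_{j+1}\le\Delta_j+Ce^{u_j}$. If $u+\ell(w)$ is below a fixed constant, induction gives $\Delta_j\le C'e^{u+\ell(w)}\le1/2$ for all $j\le k$. Hence
$$f_w(e^ue_1)=e^{u+\ell(w)}\big[(1,\theta_k)+O(e^{u+\ell(w)})\big], \tag{7}$$
with a constant independent of $k$ and $w$.

**Step 5: a lower bound for the same averages.** Choose $T$ with $2\|g\|_\infty\int_{|v|>T}|\check\omega|\le1/4$, and write $v=u+\ell(w)+m\log\lambda$. For $|v|\le T$ and large $m$, (7) gives
$$h^m(f_w(e^ue_1))=\gamma_m\big(e^v(1,\theta_k)+O(\lambda^{-m})\big).$$
By (4), we can fix $m$, independently of $k$ and $w$, so that
$$\big|(A_{f_w}A_h^mg)(e^ue_1)-G(v)\big|\le\frac1{4\|\check\omega\|_{L^1}}\qquad\text{whenever }|v|\le T.$$

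There is $C_0$ with $0\le\ell(w)\le C_0k$. Let $J_k=[-T-C_0k,\,T]-m\log\lambda$. We take $m$ large enough that $e^ue_1\in\mathbb X$ for $u\le T-m\log\lambda$. For every $w$, the variable $v$ covers $[-T,T]$ as $u$ runs over $J_k$. Consequently each number
$$I_w=\int_{J_k}\check\omega\big(u+\ell(w)+m\log\lambda\big)\,(A_{f_w}A_h^mg)(e^ue_1)\,\mathrm du$$
lies within $1/2$ of $\int G\check\omega=1$. On the other hand,
$$\mathbb E_wI_w=\int_{J_k}\int\omega(\tau)e^{i\tau(u+m\log\lambda)}\,\big(S_k(\tau)A_h^mg\big)(e^ue_1)\,\mathrm d\tau\,\mathrm du.$$
Point evaluations are uniformly bounded, so
$$\tfrac12\le C(1+k)\sup_{\tau\in\operatorname{supp}\omega}\|S_k(\tau)\|,$$
with $C$ independent of $k$. Insert (6), take $k$th roots and let $k\to\infty$. We obtain
$$e^{54q^2}(K^q+1)\,M_1M_2\ \ge\ N^{1/p}\ \ge\ |\det\Lambda|^{-1/p}.\qquad∎$$

### A.7 Proof of Theorem 7

For $f\in\mathcal S$, put
$$Q(f)=r(A_f)\big(|\det F|/r(F)^d\big)^{1/p}.$$
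We first show that, for $f,f'\in\mathcal S$ with Jacobians $F,F'$ and for integers $i,j\ge0$,
$$r(F)^i\,r(F')^j>1\quad\Longrightarrow\quad Q(f)^i\,Q(f')^j\ge1. \tag{8}$$
A factor with exponent zero is omitted.

**Step 1: coordinates.** Take $\mathcal O$ and $W\in\mathcal O$ from Lemma 5, with realization constant $M$. Let $v$ and $a$ be right and left eigenvectors of $W$ for the eigenvalue $1$, with $a^\top v=1$. Along subsequences, $F^n/\|F^n\|\to P$ and $F'^m/\|F'^m\|\to P'$, where $P,P'\ne0$.

The rational function $T\mapsto a^\top T^{-1}PTv$ is not identically zero, because $(T^{-\top}a,Tv)$ ranges over all pairs of vectors with inner product $1$. The same holds for $P'$. Choose $T$ near $I$ at which both functions are nonzero, and replace $W$ by $TWT^{-1}\in\mathcal O$.

A linear change of coordinates preserves all hypotheses. In an eigenbasis of the new $W$, we have $W=\operatorname{diag}(1,\Lambda_0)$, where $\Lambda_0$ is diagonal with entries in $(0,1)$, and $P_{11}P'_{11}\ne0$. Fix $0<\epsilon\le1/4$ such that $L(y)W$ and $WU(\xi)$ lie in $\mathcal O$ whenever $|y|,|\xi|\le\epsilon$.

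**Step 2: split systems.** Call $\varphi\in\mathcal S$ *split* if
$$\mathrm D\varphi(0)=t(\varphi)\operatorname{diag}(1,\Lambda(\varphi)),\qquad \|\Lambda(\varphi)\|\le1/2.$$
Compositions of split systems are split, and $t$ and $\det\Lambda$ are multiplicative. We claim that
$$|t(\varphi)|>1\quad\Longrightarrow\quad\|A_\varphi\|\,|\det\Lambda(\varphi)|^{1/p}\ge1. \tag{9}$$

Let $\phi_y$ realize $L(y)W$. Let $\psi_\xi=\varphi^{2n}\circ\tilde\psi_\xi$, where $\tilde\psi_\xi$ realizes $WU(\xi)$. Once $M^{-2}t(\varphi)^{2n}\ge4$, Lemma 6 applies with $\Lambda=\Lambda_0\Lambda(\varphi)^{2n}\Lambda_0$. It gives
$$M^2\|A_\varphi\|^{2n}\ge c\,|\det\Lambda(\varphi)|^{-2n/p}.$$
Taking roots and letting $n\to\infty$ proves (9).

**Step 3: making iterates split.** Since $P_{11}\ne0$, block elimination gives $F^n=z_nB(y_n,\Lambda_n,\xi_n)$ for large $n$ in the subsequence. Here $|z_n|\asymp\|F^n\|$, and $y_n,\Lambda_n,\xi_n$ are bounded. Fix $l\ge1$ so large that $|\Lambda_0^ly_n|,|\Lambda_0^l\xi_n|\le\epsilon$ and $\|\Lambda_0^l\Lambda_n\Lambda_0^l\|\le1/2$ for all these $n$.

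From $WL(y)=L(\Lambda_0y)W$ and $U(\xi)W=WU(\Lambda_0\xi)$, we get
$$\big[L(-\Lambda_0^ly_n)W^l\big]\,F^n\,\big[W^lU(-\Lambda_0^l\xi_n)\big]=z_n\operatorname{diag}(1,\Lambda_0^l\Lambda_n\Lambda_0^l).$$
Each bracket is a product of $l$ elements of $\mathcal O$. Composing $f^n$ with their realizations gives split systems $\varphi_n$ with
$$|t(\varphi_n)|\asymp\|F^n\|,\qquad|\det\Lambda(\varphi_n)|\asymp\frac{|\det F|^n}{\|F^n\|^d},\qquad\|A_{\varphi_n}\|\le M^{2l}\|A_f^n\|.$$

Construct $\varphi'_m$ from $f'$ in the same way, and let $\varphi=\varphi_n^{\,im}\circ(\varphi'_m)^{jn}$. As $n,m\to\infty$ along the subsequences, $|t(\varphi)|^{1/(nm)}\to r(F)^ir(F')^j$. If this limit exceeds $1$, then (9) applies to $\varphi$. Submultiplicativity of the norm, $(nm)$th roots and Gelfand's formula give (8).

**Step 4: the exponent.** By (8) with $i=0$, we have $Q(f')\ge1$ whenever $r(F')>1$. Such an $f'$ exists by hypothesis, so
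$$\beta=\inf\Big\{\frac{\log Q(f')}{\log r(F')}:\ f'\in\mathcal S,\ r(F')>1\Big\}\in[0,\infty).$$
If $r(F)>1$, then $Q(f)\ge r(F)^\beta$ by definition. If $r(F)\le1$, fix $f'$ with $r(F')>1$ and let $j/i$ decrease to $-\log r(F)/\log r(F')$ in (8). This gives
$$Q(f)\ge r(F)^{\log Q(f')/\log r(F')}.$$
Optimizing over $f'$ again yields $Q(f)\ge r(F)^\beta$. This is (2) with $\nu=\beta+d/p$. ∎

### A.8 Proofs of Theorem 8 and Corollary 9

If $r(A_\mu)<1$ for some $\mu$, then Lemma 1 gives (E), and Theorem 7 applies. Letting $\mu\to0$ in (2) proves (3), since $r(F_\mu)\to1$.

The space $\mathcal G^{s,p}$ satisfies (E) and is a quotient of a closed subspace of an $L^p$ space. For regular systems it is invariant by Lemma 3, so Theorem 7 gives (3) on this space. Lemma 3 gives the matching upper limit, because $|\det F_0|\le1$. This proves Theorem 8.

In Corollary 9, we have $|\det F_0|<1$ unless $d=2$ and the eigenvalues are non-real. By Lemma 4, Theorem 8 applies on every interval around $0$, so no kernel detects the bifurcation when $|\det F_0|<1$. In the remaining case, $|\det F_\mu|=r(F_\mu)^2$ for $\mu$ near $0$. On $\mathcal G^{s,2}$, Lemma 3 then gives $r(A_\mu)=r(F_\mu)<1$ for $\mu<0$, and $r(A_\mu)\ge r(F_\mu)\ge1$ for $\mu\ge0$. ∎

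### A.9 Proof of Theorem 10

We sum over orbits, in the manner of Rota (1960), and attach a fixed penalty to each change of system. Consider words $w=((i_1,n_1),\dots,(i_k,n_k))$ with $k\ge0$, $n_j\ge1$ and $i_j\ne i_{j+1}$. Define
$$f_w=f_{i_1}^{n_1}\circ\dots\circ f_{i_k}^{n_k},\qquad c_w=\prod_{j=1}^k\frac{2^{-i_j}}{n_j\,b_{f_{i_j}}(n_j)},\qquad \kappa(x,x')=\sum_wc_w^2\,\kappa_0(f_w(x),f_w(x')).$$

The term indexed by $w$ has modulus at most $|x||x'|\prod_j4^{-i_j}n_j^{-2}$. These products sum to at most $\sum_{k\ge0}(\pi^2/18)^k<3$. The series therefore converges uniformly to a Mercer kernel with $\kappa(x,x)\le3|x|^2$. The empty word shows that $\kappa-\kappa_0$ is positive semidefinite. This gives the lower bound on the diagonal and the inclusion of RKHSs.

Fix $i$ and $n\ge1$, and write $b=b_{f_i}$. Let $w'$ be obtained from $w$ by appending $(i,n)$, merged with the last pair if that pair is $(i,m)$. The map $w\mapsto w'$ is injective and $f_{w'}=f_w\circ f_i^n$. Without merging, $c_w/c_{w'}=2^in\,b(n)$. With merging,
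$$\frac{c_w}{c_{w'}}=\frac{(m+n)\,b(m+n)}{m\,b(m)}\le(1+n)\,b(n)\le2^in\,b(n).$$
Hence $(2^in\,b(n))^2\kappa(x,x')-\kappa(f_i^n(x),f_i^n(x'))$ is positive semidefinite. This is the standard criterion for composition with $f_i^n$ to be bounded with norm at most $2^in\,b(n)$ (Paulsen and Raghupathi, 2016, Chapter 5).

Conversely, $\|\delta_{f_i^n(x)}\|\le\|A_{f_i}^n\|\,\|\delta_x\|$ and the diagonal bounds give $\|A_{f_i}^n\|\ge b(n)/\sqrt3$. Taking $n$th roots proves $r(A_{f_i})=\bar r(f_i)$. ∎
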